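\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Optimal Linear Convergence Rates for Deterministic\\
Proximal Splitting at Every Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Douglas-Rachford splitting converges linearly on the sum of a
$\sigma$-strongly convex, $\beta$-smooth function and a closed convex
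function. Its worst-case rate is known exactly for every step-size
$\gamma$, and it deteriorates as soon as $\gamma\neq1/\sqrt{\sigma\beta}$.
We determine how much of this loss is unavoidable. Let
$\kappa=\beta/\sigma>1$, and consider deterministic methods that know
$\sigma$ and $\beta$ and evaluate each of the two proximal operators once
per iteration with step-size $\gamma$. We prove that their optimal
worst-case rate in an infinite-dimensional Hilbert space is
\[
\rho(\gamma)=\max\Big\{\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1},\;
1-\sqrt{\gamma\sigma},\;1-\tfrac{1}{\sqrt{\gamma\beta}}\Big\},
\]
and we give an explicit method that attains it. The rate of optimally
tuned Douglas-Rachford splitting is thus available on an interval of
step-sizes whose endpoints differ by a factor larger than $\kappa/16$.
The lower bound holds even if the smooth function is a known quadratic.
For adaptively chosen step-sizes it becomes the product of the factors
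$\rho(\gamma_j)$, so switching among several step-sizes gives no better
rate than the best one of them. The results for a fixed step-size carry
over to the subproblems of ADMM when the linear operator is surjective.
\end{abstract}

\section{Introduction}

Douglas-Rachford splitting \cite{DR,PR,LM} minimizes a sum $f+g$ of convex
functions by evaluating their proximal operators in turn. On the dual
problem it becomes the alternating direction method of multipliers (ADMM)
\cite{Gabay}. Both methods are sensitive to the step-size $\gamma$, and
$\gamma$ cannot always be chosen freely. A matrix factorization may have
been stored for one value, or a small value may be needed to keep a
subproblem well conditioned.

Suppose that $f$ is $\sigma$-strongly convex and $\beta$-smooth, with
$\kappa=\beta/\sigma>1$. Giselsson and Boyd \cite{GB} proved that
Douglas-Rachford splitting with the best relaxation parameter has rate
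\begin{equation}
\delta_\gamma=\max\Big\{\frac{1-\gamma\sigma}{1+\gamma\sigma},
\frac{\gamma\beta-1}{\gamma\beta+1}\Big\}.
\label{eq:dr}
\end{equation}
This is smallest at $\gamma_\star=1/\sqrt{\sigma\beta}$, where it equals
$\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Giselsson \cite{G} showed that
\eqref{eq:dr} is attained, for every $\gamma$, by a quadratic $f$ with two
eigenvalues and $g=0$. The remaining relaxation parameters are covered in
the final version of \cite{GB}. Related bounds appear in \cite{Nish,RTBG},
and better rates under further assumptions on $g$ in \cite{BR,BRT}. These
tightness results concern particular iterations. They leave open whether
the same proximal operators can be put to better use.

Partial answers are known. For quadratic $f$ and small $\gamma$, momentum
accelerates Douglas-Rachford splitting \cite{PSB}. Lower bounds of order
$\sqrt\kappa\log(1/\epsilon)$ for proximal oracles are proved in
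\cite{WS}; they do not give the exact rate or its dependence on $\gamma$.
If $f$ is accessed through its gradient and $g=0$, the optimal rate is
$1-1/\sqrt\kappa$ \cite{TMM,DT}. This rate was recently extended to general
$g$, by a method that evaluates the proximal operator of $g$ with
step-size $\gamma_\star$ \cite{ProxITEM}. For a single function without
strong convexity, exact bounds for prescribed proximal step-sizes are given
in \cite{JDR}.

This paper finds the optimal rate of deterministic methods, in infinite
dimension, for every step-size. It is
\begin{equation}
\rho(\gamma)=\max\big\{\delta,\;1-\sqrt{\gamma\sigma},\;
1-1/\sqrt{\gamma\beta}\big\}.
\label{eq:rho}
\end{equation}
This is strictly smaller than \eqref{eq:dr} unless $\gamma=\gamma_\star$,
and it equals $\delta$ precisely when
\begin{equation}
\frac{4}{(\sqrt\beta+\sqrt\sigma)^2}\le\gamma\le
\frac{(\sqrt\beta+\sqrt\sigma)^2}{4\sigma\beta}.
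\label{eq:plateau}
\end{equation}
A similar flat region is known for polynomial acceleration of successive
over-relaxation on linear systems \cite{EV}. Here neither function needs to
be quadratic.

The result follows from two theorems that allow the step-size to vary.
Theorem~\ref{thm:upper} bounds the error of an explicit method for any
sequence of step-sizes for $g$. Theorem~\ref{thm:lower} keeps the quadratic
$f$ of \cite{G}, reveals it to the method, and replaces $g=0$ by an
adversarial function. No deterministic method can then guarantee an error
reduction better than $\rho(\gamma_1)\cdots\rho(\gamma_k)$ from $k$
evaluations, even if it chooses $\gamma_1,\dots,\gamma_k$ adaptively.
Corollary~\ref{cor:rate} deduces the optimal rate for arbitrary sets of
permitted step-sizes for $f$ and for $g$.

The method couples an extrapolated point to a running average, an idea due
to Nesterov \cite{Nes} and G\"uler \cite{Gul}. The associated inequality is
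a primal-dual form of the weighted off-by-one inequality in \cite{LRP}. The
lower bound uses a resisting oracle \cite{NY}, and its treatment of small
step-sizes is modelled on the construction of Drori and Taylor \cite{DT}.
Instead of fixing a function up to rotation, our oracle chooses between a
primal and a dual construction at each query. This is what allows small and
large step-sizes to be mixed.

\section{Notation}

We write $\hilbert$ for a real separable Hilbert space and
$\Gamma_0(\hilbert)$ for the proper closed convex functions on it. A
function $\psi\in\Gamma_0(\hilbert)$ has conjugate $\psi^*$, and
$\gph\partial\psi=\{(p,q):q\in\partial\psi(p)\}$. Its reflected proximal
operator is $R_{\gamma\psi}=2\prox_{\gamma\psi}-\id$. The indicator
function of a set $X$ is $\iota_X$. The symbols $\kappa$, $\gamma_\star$,
$\delta$, $\delta_\gamma$ and $\rho$ keep their meaning from the
introduction.

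\section{Preliminaries}

This section specifies how the functions are accessed and records two
tools from convex analysis. Throughout, $0<\sigma<\beta$.

\begin{defin}[Strong convexity and smoothness]
A function $f\in\Gamma_0(\hilbert)$ is $\sigma$-strongly convex if
$f-\frac\sigma2\|\cdot\|^2$ is convex. It is $\beta$-smooth if it is
differentiable and $\frac\beta2\|\cdot\|^2-f$ is convex.
\end{defin}

\begin{defin}[Evaluation]
An evaluation of $\psi\in\Gamma_0(\hilbert)$ at $s\in\hilbert$ with
step-size $\gamma>0$ returns the unique pair $(p,q)\in\gph\partial\psi$
with $p+\gamma q=s$. That is, $p=\prox_{\gamma\psi}(s)$ and
$q=(s-p)/\gamma$. For smooth $\psi$ we also allow step-size $0$, which
returns $(s,\nabla\psi(s))$.
\end{defin}

\begin{rem}[Normalization]
Multiplying $f$ and $g$ by $\gamma_\star$ and dividing all step-sizes by
$\gamma_\star$ changes neither the proximal operators nor the rates. All
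lemmas, algorithms and proofs below are written in these units, in which
\[
\sigma\beta=1,\qquad \delta=\frac{1-\sigma}{1+\sigma},\qquad
\rho(\gamma)=\rho(1/\gamma)
=\max\big\{\delta,1-\sqrt{\sigma\gamma},1-\sqrt{\sigma/\gamma}\big\}.
\]
The interval \eqref{eq:plateau} becomes $[1-\delta^2,1/(1-\delta^2)]$.
Theorems and corollaries are stated in the original units.
\end{rem}

The first tool replaces $f$ by an unrestricted convex function, so that the
two functions can be treated alike. It is the usual combination of
conjugation and subtraction of curvature; see, e.g., \cite{THG}. For a
step-size $\tau\ge0$, put
\begin{equation}
\tilde\tau=\frac{\tau+1/\beta}{1+\tau\sigma}.
\label{eq:tilde}
\end{equation}

\begin{prp}
\label{prp:sym}
Let $\sigma\beta=1$, $c=\sqrt{1-\sigma^2}$ and
$K(p,q)=\frac1c(p+\sigma q,\,-q-\sigma p)$. For every $\sigma$-strongly
convex and $\beta$-smooth $f$ there is $h\in\Gamma_0(\hilbert)$ with
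\[
\gph\partial h=\{K(x,-\nabla f(x)):x\in\hilbert\},
\]
and every $h\in\Gamma_0(\hilbert)$ arises from such an $f$. Evaluating $f$
at $s$ with step-size $\tau\ge0$ is equivalent to evaluating $h$ at
$cs/(1+\tau\sigma)$ with step-size $\tilde\tau$. In the coordinates
$z=p+q$, $w=p-q$, the map $K$ is the involution
\begin{equation}
(z,w)\mapsto(\sqrt\delta\,w,\;z/\sqrt\delta).
\label{eq:swap}
\end{equation}
\end{prp}
\begin{pf}
Formula \eqref{eq:swap} follows from $(1-\sigma)/c=\sqrt\delta=c/(1+\sigma)$.
The assumption on $f$ says that $F=f-\frac\sigma2\|\cdot\|^2$ is convex and
$(\beta-\sigma)$-smooth. A function $F\in\Gamma_0(\hilbert)$ is $L$-smooth
if and only if $F^*-\frac1{2L}\|\cdot\|^2\in\Gamma_0(\hilbert)$
\cite[Theorem~18.15]{BC}. Since $c^2/(\beta-\sigma)=\sigma$, the relation
\[
h^*(q)=F^*(cq)-\tfrac\sigma2\|q\|^2
\]
is therefore a bijection between the admissible $f$ and
$\Gamma_0(\hilbert)$. With $x=(p+\sigma q)/c$,
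\[
p\in\partial h^*(q)\iff x\in\partial F^*(cq)\iff
\nabla f(x)=cq+\sigma x=(q+\sigma p)/c .
\]
The last condition is $K(p,q)=(x,-\nabla f(x))$. For such pairs,
$x+\tau\nabla f(x)=(1+\tau\sigma)(p+\tilde\tau q)/c$.
\end{pf}

The second tool builds a convex function from data. It is the classical
construction for cyclically monotone sets \cite[Section~24]{Rock}, in a
form that is symmetric under conjugation.

\begin{defin}[Records]
A record is a tuple $(y,v,a,a^*)\in\hilbert^2\times\mathbf R^2$. Its slack
is $\ip yv-a-a^*$. Two records are compatible if
$a_1+a_2^*\ge\ip{y_1}{v_2}$ and $a_2+a_1^*\ge\ip{y_2}{v_1}$.
\end{defin}

\begin{prp}
\label{prp:interp}
Let $(y_i,v_i,a_i,a_i^*)_{i\in I}$ be a nonempty family of pairwise
compatible records with slack zero. Then
$g=\sup_i\{\ip\cdot{v_i}-a_i^*\}$ belongs to $\Gamma_0(\hilbert)$, and
$v_i\in\partial g(y_i)$ for every $i$.
\end{prp}
\begin{pf}
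At $y_i$, each affine function in the supremum is at most $a_i$, and the
$i$th one equals $a_i$.
\end{pf}

\section{Linear convergence rates}

We consider the problem
\begin{equation}
\text{minimize}\quad f(x)+g(x)
\label{eq:prob}
\end{equation}
under the following assumption.

\begin{ass}
\label{ass}
The function $f$ is $\sigma$-strongly convex and $\beta$-smooth with
$0<\sigma<\beta$, and $g\in\Gamma_0(\hilbert)$.
\end{ass}

Let $x^\star$ be the solution and $u^\star=\nabla f(x^\star)$. The solution
is characterized by $-u^\star\in\partial g(x^\star)$. We measure the error
of an estimate $(x^k,u^k)$ by
\[
e_k=\big(\|x^k-x^\star\|^2+\gamma_\star^2\|u^k-u^\star\|^2\big)^{1/2}.
\]
We take $(x^0,u^0)=(0,0)$. Any other starting point reduces to this one by
translating $x$ and moving a linear term from $f$ to $g$. The following
known result is our point of comparison.

\begin{thm}[{\cite{G}, \cite[Theorems~2 and~3]{GB}}]
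Under Assumption~\ref{ass}, let $\gamma>0$ and
$0<\alpha<2/(1+\delta_\gamma)$. The Douglas-Rachford iteration
$z^{k+1}=(1-\alpha)z^k+\alpha R_{\gamma g}R_{\gamma f}z^k$ satisfies
\[
\|z^k-\bar z\|\le(|1-\alpha|+\alpha\delta_\gamma)^k\|z^0-\bar z\|,
\qquad \bar z=x^\star+\gamma u^\star .
\]
For each such $\alpha$ and $\gamma$, some problem in the class attains this
rate.
\end{thm}

\subsection{One evaluation}

Our method uses an evaluation with step-size $\gamma$ to imitate one with a
step-size $\ell$ that is closer to $\gamma_\star=1$. With
$\rho=\rho(\gamma)$, define
\begin{equation}
\ell=\begin{cases}\frac{1-\rho}{\sigma(1+\rho)},&\gamma\le1,\\[1mm]
\frac{\sigma(1+\rho)}{1-\rho},&\gamma>1,\end{cases}\qquad
t=\frac{\ell-1}{\ell+1},\qquad
\eta_1=\min\Big\{1,\frac\gamma\ell\Big\},\qquad
\eta_2=\min\Big\{1,\frac\ell\gamma\Big\}.
\label{eq:par}
\end{equation}
Then $\gamma\eta_2=\ell\eta_1$, and at least one of $\eta_1,\eta_2$ equals
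$1$.

\begin{lem}
\label{lem:par}
The parameters satisfy $\eta_1,\eta_2\ge1-\rho^2$ and
$|t|=(\rho-\delta)/(1-\rho\delta)$.
\end{lem}
\begin{pf}
Replacing $\gamma$ by $1/\gamma$ inverts $\ell$, so assume $\gamma\le1$. If
$\gamma\ge1-\delta^2$, then $\rho=\delta$, $\ell=1$ and
$\gamma/\ell\in[1-\rho^2,1]$. Otherwise $\gamma=(1-\rho)^2/\sigma$ and
$\gamma/\ell=1-\rho^2$. In both cases
\[
-t=\frac{\sigma(1+\rho)-(1-\rho)}{\sigma(1+\rho)+(1-\rho)}
=\frac{\rho-\delta}{1-\rho\delta}\ge0 .
\]
\end{pf}

The basic step acts on a function $\psi$, which will be $g$ or $h$. Let
$(p^\star,q^\star)\in\gph\partial\psi$ be the pair that is sought. The step
updates an \emph{estimate} $(z,w)$ of
$(z^\star,w^\star)=(p^\star+q^\star,p^\star-q^\star)$ and an \emph{average}
$(\bar p,\bar q)$ of past evaluations of $\psi$.

\begin{alg}[Half-step]
\label{alg:half}
Given $\gamma>0$ and $r,r'\in[\rho(\gamma),1)$, take the parameters
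\eqref{eq:par} and put
\[
m=1-rr',\qquad A=r'/\delta-1,\qquad B=1-r'\delta .
\]
Let $(p,q)$ be the evaluation of $\psi$ with step-size $\gamma$ at
\begin{equation}
s=\eta_1\tfrac{1+\ell}2(z-tw)+(1-\eta_1)\bar p+\gamma(1-\eta_2)\bar q,
\label{eq:query}
\end{equation}
and set
\begin{align*}
\tilde p&=\bar p+(p-\bar p)/\eta_1, &
\tilde q&=\bar q+(q-\bar q)/\eta_2, & D&=\tilde p-\tilde q-w,\\
\bar p^+&=(1-m)\bar p+m\tilde p, & \bar q^+&=(1-m)\bar q+m\tilde q,\\
z^+&=z-(mt/A)D, & w^+&=w+(m/B)D .
\end{align*}
If $A=0$, then $\rho(\gamma)=\delta$ and $t=0$, and $mt/A$ is read as $0$.
\end{alg}

The extrapolated pair $(\tilde p,\tilde q)$ need not lie in
$\gph\partial\psi$, so
\[
M=\ip{\tilde p-p^\star}{\tilde q-q^\star}
\]
can be negative. The next lemma shows that the average then improves
correspondingly. Define the nonnegative convex functions
\[
G_1(p)=\psi(p)-\psi(p^\star)-\ip{q^\star}{p-p^\star},\qquad
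G_2(q)=\psi^*(q)-\psi^*(q^\star)-\ip{p^\star}{q-q^\star},
\]
and call $G(p,q)=G_1(p)+G_2(q)$ the \emph{gap}. By the Fenchel-Young
equality,
\begin{equation}
G(p,q)=\ip{p-p^\star}{q-q^\star}\qquad\text{for }(p,q)\in\gph\partial\psi.
\label{eq:fy}
\end{equation}

\begin{lem}
\label{lem:avg}
If $G(\bar p,\bar q)<\infty$, then
$G(\bar p^+,\bar q^+)\le rr'G(\bar p,\bar q)+mM$.
\end{lem}
\begin{pf}
Suppose $\eta_2=1$, so that $\tilde q=q$. We have
$\tilde p=p+(1/\eta_1-1)(p-\bar p)$ and $q-q^\star\in\partial G_1(p)$.
With \eqref{eq:fy}, this gives
\[
M\ge G_1(p)+G_2(q)+\Big(\frac1{\eta_1}-1\Big)\big(G_1(p)-G_1(\bar p)\big)
=G_2(q)+G_1(\bar p)+\frac{G_1(p)-G_1(\bar p)}{\eta_1}.
\]
By Lemma~\ref{lem:par}, $0<m\le1-\rho(\gamma)^2\le\eta_1$. Hence
$\bar p^+=\bar p+(m/\eta_1)(p-\bar p)$ is a convex combination of $\bar p$
and $p$, and
\[
G_1(\bar p^+)\le G_1(\bar p)+\frac m{\eta_1}\big(G_1(p)-G_1(\bar p)\big),
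\qquad G_2(\bar q^+)\le(1-m)G_2(\bar q)+mG_2(q).
\]
The sum of the right-hand sides is at most $(1-m)G(\bar p,\bar q)+mM$. If
$\eta_1=1$, exchange the roles of $(p,\psi)$ and $(q,\psi^*)$.
\end{pf}

The estimate satisfies an inequality in which $M$ has the opposite sign.
Write $e_z=z-z^\star$ and $e_w=w-w^\star$, and likewise $e_z^+$ and
$e_w^+$. For $r\in[\delta,1)$, let
\[
N_r(z,w)=(1/\delta-r)\|z\|^2+(r-\delta)\|w\|^2\ge0 .
\]

\begin{lem}
\label{lem:est}
$N_{r'}(\sqrt\delta\,e_w^+,e_z^+/\sqrt\delta)\le r'N_r(e_z,e_w)-4mM$.
\end{lem}
\begin{pf}
From $p+\gamma q=s$, \eqref{eq:query} and $\gamma\eta_2=\ell\eta_1$ we get
$\tilde p+\ell\tilde q=\frac{1+\ell}2(z-tw)$. The left-hand side equals
$\frac{1+\ell}2\big(\tilde p+\tilde q-t(\tilde p-\tilde q)\big)$, and
$\tilde p-\tilde q=w+D$. Therefore $\tilde p+\tilde q=z+tD$. The three
terms in the claim are now
\begin{align*}
4M&=\|e_z+tD\|^2-\|e_w+D\|^2,\\
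r'N_r(e_z,e_w)&=(A+m)\|e_z\|^2+(B-m)\|e_w\|^2,\\
N_{r'}(\sqrt\delta\,e_w^+,e_z^+/\sqrt\delta)
&=A\|e_z-(mt/A)D\|^2+B\|e_w+(m/B)D\|^2 .
\end{align*}
Subtract the left-hand side of the claim from the right-hand side. All
terms containing $e_z$ or $e_w$ cancel. For $A>0$, what remains is
\[
m\Big(\frac{B-m}B-t^2\,\frac{A+m}A\Big)\|D\|^2
=mr'\Big(\frac{r-\delta}{1-r'\delta}
-t^2\,\frac{1-r\delta}{r'-\delta}\Big)\|D\|^2 .
\]
This is nonnegative if
$t^2\le\frac{r-\delta}{1-r\delta}\cdot\frac{r'-\delta}{1-r'\delta}$, which
holds by Lemma~\ref{lem:par} because $r,r'\ge\rho(\gamma)$ and
$r\mapsto\frac{r-\delta}{1-r\delta}$ is increasing. For $A=0$ we have
$t=0$, and the remainder is $m\frac{B-m}B\|D\|^2\ge0$.
\end{pf}

\subsection{The method and its rate}

We alternate half-steps on $h$ and $g$, where $h$ is the function from
Proposition~\ref{prp:sym}. The sought pairs are $(x^\star,-u^\star)$ for
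$g$ and $K(x^\star,-u^\star)$ for $h$. The map \eqref{eq:swap} therefore
converts an estimate for either function into an estimate for the other.

\begin{alg}
\label{alg:main}
Let $\tau\ge0$ be the step-size for $f$, let $\gamma_0,\gamma_1,\dots>0$ be
the step-sizes for $g$, and put
$r_k=\max\{\rho(\tilde\tau),\rho(\gamma_k)\}$. Start from $(z,w)=(0,0)$.
Keep one average for $h$ and one for $g$, initially their evaluations at
$0$ with step-sizes $\tilde\tau$ and $\gamma_0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Take a half-step on $h$ with $(\gamma,r,r')=(\tilde\tau,r_{k-1},r_k)$.
Replace $(z,w)$ by $(\sqrt\delta\,w^+,z^+/\sqrt\delta)$.
\item Take a half-step on $g$ with $(\gamma,r,r')=(\gamma_k,r_k,r_k)$.
Output $x^k=(w^++z)/2$ and $u^k=(w^+-z)/2$. Then replace $(z,w)$ by
$(\sqrt\delta\,w^+,z^+/\sqrt\delta)$.
\end{enumerate}
\end{alg}

An iteration evaluates $f$ once with step-size $\tau$ and $g$ once with
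step-size $\gamma_k$. The value of $\gamma_k$ is not needed before
iteration $k$. If all step-sizes equal $\gamma_\star$, the averages have no
effect, and the method is Douglas-Rachford splitting with $\alpha=1$.

\begin{thm}
\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. For every $\tau\ge0$, every
sequence $\gamma_j>0$ and every $k\ge1$, Algorithm~\ref{alg:main} satisfies
\[
e_k\le C\,e_0\prod_{j=1}^k\max\{\rho(\tilde\tau),\rho(\gamma_j)\},\qquad
C^2=\frac1{1-\delta}\Big(\frac2\delta+\sqrt\kappa
+\frac{\gamma_0}{\gamma_\star}+\frac{\gamma_\star}{\gamma_0}\Big).
\]
In particular, if all step-sizes equal $\gamma$, then
$e_k\le C\rho(\gamma)^ke_0$.
\end{thm}
\begin{pf}
Just before a half-step with parameters $(r,r')$, let
\[
V=N_r(e_z,e_w)+4rG+4G',
\]
where $G$ is the gap of the average of the function about to be evaluated,
and $G'$ is the gap of the other average. The next half-step has first
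parameter $r'$, and the two functions change roles. By
Lemmas~\ref{lem:avg} and~\ref{lem:est}, the next value of $V$ is at most
\[
r'N_r(e_z,e_w)-4mM+4r'G'+4(rr'G+mM)=r'V .
\]
Let $V_k$ be the value after iteration $k$. Then $V_k\le r_k^2V_{k-1}$, and
the value between the two half-steps of iteration $k$ is at most
$r_kV_{k-1}$. In the half-step on $g$, this gives
\[
(1/\delta-r_k)\|e_z\|^2\le r_kV_{k-1},\qquad
(1-r_k\delta)\|e_w^+\|^2\le r_k^2V_{k-1}.
\]
There $z^\star=x^\star-u^\star$ and $w^\star=x^\star+u^\star$. Since
$\delta\le r_k<1$,
\[
e_k^2=\tfrac12\big(\|e_z\|^2+\|e_w^+\|^2\big)
\le\frac{r_k^2V_{k-1}}{1-\delta}\le\frac{V_0}{1-\delta}\prod_{j=1}^kr_j^2 .
\]

It remains to bound $V_0$. Its first term is
\[
(1-r_0\delta)\|x^\star+u^\star\|^2+(r_0/\delta-1)\|x^\star-u^\star\|^2
\le2e_0^2/\delta .
\]
By \eqref{eq:fy} and the inequality $4\gamma\ip ab\le\|a+\gamma b\|^2$, an
evaluation at $0$ with step-size $\gamma$ has
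$4G\le\|p^\star+\gamma q^\star\|^2/\gamma$. For $g$, this is at most
$(\gamma_0+1/\gamma_0)e_0^2$. For $h$, by Proposition~\ref{prp:sym}, it is
\[
\frac{c^2\|x^\star+\tau u^\star\|^2}{(\tau+\sigma)(1+\tau\sigma)}
\le\frac{(1+\tau^2)e_0^2}{\sigma(1+\tau^2)}=\sqrt\kappa\,e_0^2 .
\]
Thus $V_0\le(1-\delta)C^2e_0^2$, which proves the first claim.

Finally, \eqref{eq:tilde} gives
$\frac{\tilde\tau-1}{\tilde\tau+1}=\delta\frac{\tau-1}{\tau+1}$, so
$\tilde\tau$ lies between $\tau$ and $1$. For $\tau>0$ it follows that
$\rho(\tilde\tau)\le\rho(\tau)$, which proves the second claim.
\end{pf}

\begin{rem}
We have $\rho(\gamma)<\delta_\gamma$ for all $\gamma\ne\gamma_\star$,
because $\delta<\delta_\gamma$ and $1-\sqrt x<(1-x)/(1+x)$ for $0<x<1$. At
the endpoints of \eqref{eq:plateau} and for large $\kappa$,
$1-\delta_\gamma\sim8/\kappa$, whereas $1-\rho(\gamma)\sim2/\sqrt\kappa$.
For $\kappa=10^4$, the step-size can be $25$ times too small or too large
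with no loss in rate.
\end{rem}

\section{Tightness of rate bounds}

We now show that no deterministic method improves on these rates. In this
section $\hilbert$ is infinite-dimensional.

\subsection{Primal splitting}

Split $\hilbert$ into orthogonal infinite-dimensional closed subspaces
$\hilbert_\sigma$ and $\hilbert_\beta$, with projections $P_\sigma$ and
$P_\beta$. The quadratic used in \cite{G} is
\[
f_0(x)=\tfrac12\ip x{Hx},\qquad H=\sigma P_\sigma+\beta P_\beta .
\]
A point $x$ minimizes $f_0+g$ if and only if $-Hx\in\partial g(x)$. We
construct $g$ while the method runs.

\begin{defin}[Position]
A position consists of finitely many pairwise compatible records
$(y_i,v_i,a_i,a_i^*)$ with slack zero, called the answers, and a record
$(\hat y,\hat v,b,b^*)$, called the center. The center is compatible with
every answer and has slack $\Delta>0$.
\end{defin}

The center describes the part of the solution that has been fixed so far.
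Its slack measures how far the solution can still be moved in unexplored
directions. We need two lemmas. The first answers a query and computes the
loss of slack.

\begin{lem}
\label{lem:answer}
Consider a position, a point $s$ and a step-size $\gamma>0$. Let $S$ be a
finite-dimensional subspace containing $s$ and all vectors of the position.
Suppose that $\xi,\zeta,n\in S^\perp$ satisfy
\[
\ip\xi n=-\Delta,\qquad \omega:=\gamma\ip n{n-\zeta}\ge0 .
\]
Then there is a record $(y,v,a,a^*)$ with slack zero, $y+\gamma v=s$ and
$y,v\in S+\mathbf Rn$, which is compatible with all answers. Moreover,
$(\hat y+\xi,\hat v+\zeta,b,b^*+\omega)$ is compatible with this record and
with all answers, and has slack $\Delta+\ip\xi\zeta-\omega$.
\end{lem}
\begin{pf}
Let $\psi$ be the maximum of the affine functions $\ip\cdot{v_i}-a_i^*$ and
$\ip\cdot{\hat v+n}-b^*$. Let $(y,v)$ be its evaluation at $s$ with
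step-size $\gamma$, and put $a=\psi(y)$ and $a^*=\ip yv-a$. The subgradient
$v$ is a convex combination of the slopes that are active at $y$. Hence
\[
v=\sum_i\lambda_iv_i+\Lambda(\hat v+n),\qquad
a^*=\sum_i\lambda_ia_i^*+\Lambda b^*,
\]
where $\lambda_i,\Lambda\ge0$ and $\sum_i\lambda_i+\Lambda=1$. The
components of $v$ and $y$ in $S^\perp$ are $\Lambda n$ and
$-\gamma\Lambda n$.

For each answer $j$, the definition of $\psi$ gives
$a+a_j^*\ge\ip y{v_j}$. Also,
\[
a_j+a^*=\sum_i\lambda_i(a_j+a_i^*)+\Lambda(a_j+b^*)
\ge\Big\langle y_j,\sum_i\lambda_iv_i+\Lambda\hat v\Big\rangle=\ip{y_j}v .
\]
So the new record is compatible with the answers. The moved center is
compatible with them because $\xi,\zeta\perp S$ and $\omega\ge0$. It is
compatible with the new record because
\begin{align*}
b+a^*&\ge\sum_i\lambda_i\ip{\hat y}{v_i}
+\Lambda\big(\ip{\hat y}{\hat v}-\Delta\big)
=\ip{\hat y}v+\Lambda\ip\xi n=\ip{\hat y+\xi}v,\\
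a+b^*+\omega&\ge\ip y{\hat v+n}+\omega
=\ip y{\hat v+\zeta}+(1-\Lambda)\omega\ge\ip y{\hat v+\zeta}.
\end{align*}
The formula for its slack follows from $\xi,\zeta\perp S$.
\end{pf}

The second lemma chooses $\xi$, $\zeta$ and $n$ to suit the step-size.

\begin{lem}
\label{lem:move}
Let a position, $s$, $\gamma$ and $S$ be as in Lemma~\ref{lem:answer}. Let
$\phi\in\hilbert_\sigma$ and $\phi'\in\hilbert_\beta$ be unit vectors
orthogonal to $S$. One can add an answer with $y+\gamma v=s$ and change the
center so as to obtain a position with the following properties.
\begin{enumerate}[(a)]
\item The new slack is $\rho(\gamma)^2\Delta$.
\item The pair $(\hat y,\hat v)$ moves by $(\xi,-H\xi)$, where
$\xi=\sqrt\Delta\,(c_1\phi+c_2\phi')$ and $c_1,c_2$ depend only on $\gamma$
and $\sigma$.
\item Each of $b$ and $b^*$ increases by an amount in $[0,\Delta]$.
\item All new vectors lie in $S+\operatorname{span}\{\phi,\phi'\}$.
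\end{enumerate}
\end{lem}
\begin{pf}
We apply Lemma~\ref{lem:answer}, with one case for each term of
\eqref{eq:rho}.

\paragraph{Case (i): $\gamma<1-\delta^2$.}
Let $\nu=(\Delta\sqrt{\gamma/\sigma})^{1/2}$ and take
\[
\xi=\nu\phi,\qquad\zeta=-\sigma\nu\phi=-H\xi,\qquad n=-(\Delta/\nu)\phi .
\]
Then $\ip\xi n=-\Delta$, $\ip\xi\zeta=-\sqrt{\sigma\gamma}\,\Delta$ and
$\omega=(\sqrt{\sigma\gamma}-\sigma\gamma)\Delta\in[0,\Delta]$. The new
slack is $(1-\sqrt{\sigma\gamma})^2\Delta$.

\paragraph{Case (ii): $1-\delta^2\le\gamma\le1/(1-\delta^2)$.}
Let $\nu=\sqrt{2\Delta}/(1+\sigma)$ and take
\[
\xi=\nu(\phi+\sigma\phi'),\qquad
\zeta=-\nu(\sigma\phi+\phi')=-H\xi,\qquad n=(\zeta-\xi)/2 .
\]
Then $\ip\xi n=-\nu^2(1+\sigma)^2/2=-\Delta$ and
$\omega=\gamma(\|\xi\|^2-\|\zeta\|^2)/4=0$. The new slack is
$\Delta-2\sigma\nu^2=\delta^2\Delta$.

\paragraph{Case (iii): $\gamma>1/(1-\delta^2)$.}
The exchange $(y,v,a,a^*)\mapsto(v,y,a^*,a)$ preserves slack and
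compatibility, and $y+\gamma v=s$ is equivalent to $v+y/\gamma=s/\gamma$.
Apply Lemma~\ref{lem:answer} to the exchanged position, with point
$s/\gamma$ and step-size $1/\gamma$. In place of $\xi,\zeta,n$, use
\[
\nu\phi',\qquad-\sigma\nu\phi',\qquad-(\Delta/\nu)\phi',
\qquad\text{where }\nu=(\Delta/\sqrt{\gamma\sigma})^{1/2}.
\]
The computation in Case (i) gives $\omega\in[0,\Delta]$ and new slack
$(1-\sqrt{\sigma/\gamma})^2\Delta$. After exchanging back,
$(\hat y,\hat v)$ has moved by $(-\sigma\nu\phi',\nu\phi')$. This has the
form $(\xi,-H\xi)$, since $\sigma\beta=1$.
\end{pf}

In the next theorem, a \emph{method} knows $\sigma$, $\beta$ and one of the
two functions completely, and it has access to the other function only
through evaluations. Each point and each step-size is an arbitrary
deterministic function of the earlier answers. The same holds for the
estimate $(x^k,u^k)$ that is output after $k$ evaluations.

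\begin{thm}
\label{thm:lower}
Let $\hilbert$ be infinite-dimensional and $0<\sigma<\beta$.
\begin{enumerate}[(i)]
\item For every method that knows $f=f_0$ and every $k$, there is a maximum
$g$ of $k+1$ affine functions such that
\[
e_k\ge e_0\prod_{j=1}^k\rho(\gamma_j)>0,
\]
where $\gamma_1,\dots,\gamma_k>0$ are the step-sizes that the method uses
on $g$.
\item If the method in (i) always uses the same step-size $\gamma$, then
there is a single $g\in\Gamma_0(\hilbert)$, with $x^\star\ne0$, such that
for all $k$ and all $\lambda\ge0$,
\[
\|(x^k+\lambda u^k)-(x^\star+\lambda u^\star)\|
\ge\rho(\gamma)^k\|x^\star+\lambda u^\star\| .
\]
\item For every method that knows $g=\iota_{\hilbert_\sigma}$ and every
$k$, there is a $\sigma$-strongly convex and $\beta$-smooth $f$ such that
\[
e_k\ge e_0\prod_{j=1}^k\rho(\tilde\tau_j)>0,
\]
where $\tau_1,\dots,\tau_k\ge0$ are the step-sizes that the method uses on
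$f$.
\end{enumerate}
\end{thm}
\begin{pf}
Start with no answers and the center $(0,0,-1,0)$, whose slack is
$\Delta_0=1$. When the method makes its $j$th query $(s_j,\gamma_j)$,
choose a finite-dimensional $H$-invariant subspace $S_j$ that contains
$s_j$, all estimates output so far, and $S_i,\phi_i,\phi_i'$ for $i<j$.
This is possible because $H$ has only two eigenvalues. Choose unit vectors
$\phi_j\in\hilbert_\sigma$ and $\phi_j'\in\hilbert_\beta$ orthogonal to
$S_j$, and answer by Lemma~\ref{lem:move}. After $k$ queries, the center
satisfies
\[
\hat y=\sum_{j=1}^k\xi_j,\qquad\hat v=-H\hat y,\qquad b+b^*\ge-1,\qquad
\Delta_k=\prod_{j=1}^k\rho(\gamma_j)^2 .
\]
Evaluations are unique and the method is deterministic. It therefore
behaves in exactly this way on any function in $\Gamma_0(\hilbert)$ whose
subdifferential graph contains the answered pairs.

\paragraph{Part (i).}
Let $S$ be a finite-dimensional $H$-invariant subspace containing $x^k$,
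$u^k$ and all vectors of the position. Choose $\xi\in S^\perp$ with
$\ip\xi{H\xi}=\Delta_k$, and put $p=\hat y+\xi$. The record $(p,-Hp,b,b^*)$
has slack zero and is compatible with all $k$ answers. In particular,
\begin{equation}
\ip p{Hp}=-b-b^*\le1 .
\label{eq:size}
\end{equation}
Proposition~\ref{prp:interp} gives a maximum $g$ of $k+1$ affine functions
that reproduces the answers and has $-Hp\in\partial g(p)$. Thus
$(x^\star,u^\star)=(p,Hp)$, and the components of this pair in $S^\perp$
are $(\xi,H\xi)$. Since $\id+H^2=(\sigma+\beta)H$,
\[
e_k^2\ge\|\xi\|^2+\|H\xi\|^2=(\sigma+\beta)\Delta_k,\qquad
0<e_0^2=(\sigma+\beta)\ip p{Hp}\le\sigma+\beta .
\]

\paragraph{Part (ii).}
Continue the construction indefinitely. Now $\Delta_j=\rho(\gamma)^{2j}$,
so the centers converge by Lemma~\ref{lem:move}(b) and (c). The limit has
slack zero. It is compatible with each answer, because all later centers
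are. Apply Proposition~\ref{prp:interp} to the answers and this limit. The
resulting $g$ has solution $x^\star=\sum_{j\ge1}\xi_j\ne0$, and
\[
x^\star+\lambda u^\star=\sum_{j\ge1}\rho(\gamma)^{j-1}
\big(c_1(1+\lambda\sigma)\phi_j+c_2(1+\lambda\beta)\phi_j'\big).
\]
The vectors $\phi_j,\phi_j'$ are orthonormal. Those with $j>k$ are
orthogonal to $x^k$ and $u^k$. The corresponding part of the sum has norm
$\rho(\gamma)^k\|x^\star+\lambda u^\star\|$.

\paragraph{Part (iii).}
By Proposition~\ref{prp:sym}, the method can be regarded as evaluating $h$
with step-sizes $\tilde\tau_j$. The construction in Part (i) gives
$h\in\Gamma_0(\hilbert)$, together with $S$, $\xi$ and $p$, such that
$-Hp\in\partial h(p)$. Let $f$ be the function that corresponds to $h$. We
have
\[
K(p,-Hp)=(cP_\sigma p,\;c\beta P_\beta p)
\in\hilbert_\sigma\times\hilbert_\beta=\gph\partial g,
\]
so this pair is $(x^\star,-u^\star)$. Its squared norm is
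$c^2\beta\ip p{Hp}$, and \eqref{eq:size} gives $0<e_0^2\le c^2\beta$. Its
components in $S^\perp$ are $K(\xi,-H\xi)$, so
$e_k^2\ge c^2\beta\Delta_k$.
\end{pf}

\begin{rem}
In Part (ii), $\lambda=0$ gives the distance to the solution, and
$\lambda=\gamma$ gives the distance to the fixed-point $\bar z$, which is
the quantity studied in \cite{G}. In Parts (i) and (iii), only the last
estimate has to be included in the subspaces. It then suffices that
$\hilbert_\sigma$ and $\hilbert_\beta$ have dimension $2k+3$.
\end{rem}

We can now identify the optimal rate. Let $T\subseteq[0,\infty)$ and
$\Gamma\subseteq(0,\infty)$ be nonempty sets of permitted step-sizes for
$f$ and $g$. Consider deterministic algorithms that know $\sigma$ and
$\beta$, and whose $k$th estimate uses at most $k+1$ permitted evaluations
of each function, in any order. Call $r>0$ \emph{attainable} if, for some
such algorithm and some constant $C$, the bound $e_k\le Cr^ke_0$ holds for
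all $k$ and all problems satisfying Assumption~\ref{ass}.

\begin{cor}
\label{cor:rate}
If $\hilbert$ is infinite-dimensional, the infimum of the attainable rates
is
\[
\max\Big\{\inf_{\tau\in T}\rho(\tilde\tau),\;
\inf_{\gamma\in\Gamma}\rho(\gamma)\Big\}.
\]
For $T=\Gamma=\{\gamma\}$, the smallest attainable rate is $\rho(\gamma)$.
\end{cor}
\begin{pf}
By Theorem~\ref{thm:upper}, $\max\{\rho(\tilde\tau),\rho(\gamma)\}$ is
attainable for all $\tau\in T$ and $\gamma\in\Gamma$, and it equals
$\rho(\gamma)$ when $\tau=\gamma$. Conversely, let $r$ be attainable. Fix
$k$, and add unused evaluations if necessary so that the $k$th estimate
uses exactly $k+1$ of each kind. Theorem~\ref{thm:lower}(i) gives
$Cr^k\ge(\inf_\Gamma\rho)^{k+1}$. Letting $k\to\infty$ shows that
$r\ge\inf_\Gamma\rho$. Theorem~\ref{thm:lower}(iii) gives the other bound
in the same way.
\end{pf}

\begin{rem}
If $\rho(\tilde\tau)=\delta$, for example if $\tau$ lies in
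\eqref{eq:plateau}, the products in Theorem~\ref{thm:upper} and
Theorem~\ref{thm:lower}(i) agree for every sequence $\gamma_j$. The two
bounds then differ only by the constant $C$ and the initial evaluation. We
do not claim that $C$ is optimal.
\end{rem}

\begin{rem}
Gradient access to $f$ is the case $T=\{0\}$, in which
$\rho(\tilde\tau)=\rho(1/\beta)=1-1/\sqrt\kappa$. Hence the rate of
\cite{ProxITEM} is attainable with a fixed proximal step-size $\gamma$ if
and only if $1/\beta\le\gamma\le1/\sigma$.
\end{rem}

\subsection{Dual splitting (ADMM)}

Consider minimizing $f(x)+g(\mathcal Ax)$. Here $f$ is as in
Assumption~\ref{ass}, $g$ is proper, closed and convex, and $\mathcal A$ is
a linear operator with $\|\mathcal A\|\le\Theta$ and
$\|\mathcal A^*\mu\|\ge\theta\|\mu\|$ for all $\mu$, where
$0<\theta\le\Theta$. The dual problem is to minimize $d+g^*$, with
$d=f^*\circ(-\mathcal A^*)$. By \cite[Proposition~4]{GB}, $d$ is
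$\hat\sigma$-strongly convex and $\hat\beta$-smooth, where
\[
\hat\sigma=\theta^2/\beta,\qquad\hat\beta=\Theta^2/\sigma .
\]
Let $\mu^\star$ be the dual solution, and let $\hat\rho$ be the function
\eqref{eq:rho} for the constants $\hat\sigma$ and $\hat\beta$. The two
subproblems of ADMM with penalty $\gamma$ have the form
\[
x=\argmin_x\Big\{f(x)+\ip s{\mathcal Ax}+\tfrac\gamma2\|\mathcal Ax\|^2\Big\},
\qquad
y=\argmin_y\Big\{g(y)-\ip sy+\tfrac\gamma2\|y\|^2\Big\}.
\]
By their optimality conditions, $(s+\gamma\mathcal Ax,-\mathcal Ax)$ and
$(s-\gamma y,y)$ are the evaluations of $d$ and $g^*$ at $s$ with step-size
$\gamma$.

\begin{cor}
Fix $\gamma>0$. Algorithm~\ref{alg:main}, applied to $d+g^*$ with all
step-sizes equal to $\gamma$, solves each ADMM subproblem once per
iteration and converges to $\mu^\star$ with rate $\hat\rho(\gamma)$.

Conversely, on an infinite-dimensional space, let $f=f_0$ and
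$\mathcal A=\Theta P_\sigma+\theta P_\beta$. For every deterministic method
that knows $f$ and $\mathcal A$ and accesses $g$ only through the second
subproblem, there is $g\in\Gamma_0(\hilbert)$ such that the estimate
$\mu^k$ after $k$ such subproblems satisfies
\[
\|\mu^k-\mu^\star\|\ge\hat\rho(\gamma)^k\|\mu^\star\|>0
\qquad\text{for all }k .
\]
\end{cor}
\begin{pf}
The first claim is Theorem~\ref{thm:upper}. In the second,
$d(\mu)=\frac12\ip\mu{(\hat\beta P_\sigma+\hat\sigma P_\beta)\mu}$. This is
the function $f_0$ for the constants $\hat\sigma$ and $\hat\beta$, with the
two subspaces exchanged. Apply Theorem~\ref{thm:lower}(ii) with
$\lambda=0$, and let $g$ be the conjugate of the function it provides.
\end{pf}

\begin{rem}
The larger singular value of $\mathcal A$ must be paired with the smaller
curvature of $f$, as in \cite[Remark~7]{GB}. The opposite pairing, which
appears in the March 2015 version of \cite{G}, gives $d$ the curvatures
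$\theta^2/\sigma$ and $\Theta^2/\beta$ instead of $\hat\sigma$ and
$\hat\beta$.
\end{rem}

\section{Conclusion}

For the sum of a smooth strongly convex function and a closed convex
function in infinite dimension, the best rate that a deterministic method
can obtain from the two proximal operators with step-size $\gamma$ is
$\rho(\gamma)$. The tight Douglas-Rachford rate of \cite{G,GB} is therefore
optimal at $\gamma=\gamma_\star$ and can be improved at every other
step-size. On the interval \eqref{eq:plateau}, the whole loss from a
mistuned step-size can be recovered. Our lower bounds do not cover
randomized methods, and our method needs separate access to the two
proximal operators.

\end{document}
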